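# Round Complexity of Decentralized Stochastic Successive Convex Approximation for Non-smooth Non-convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive convex approximation (SCA) replaces a sampled loss by a convex surrogate rather than by its linearization. In decentralized stochastic optimization, the known non-asymptotic guarantees for SCA require smooth losses and equal those of gradient methods. We show that the two families separate once smoothness is dropped.

Consider $n$ nodes that each draw one sample per round and seek a point with mean squared stationarity residual at most $\epsilon$. On Lipschitz weakly convex losses, every subgradient method needs $\Omega(\epsilon^{-2})$ rounds, however many nodes there are. We give a multilevel SCA method that solves only one-sample subproblems. With identically distributed data it needs $\mathcal O(\epsilon^{-2}/n+\epsilon^{-3/2}\log^2(1/\epsilon))$ rounds on **every connected graph**. Up to the logarithm, no method with such subproblems is faster, even on the complete graph and with exact surrogates. With heterogeneous data the method needs $\mathcal O(\epsilon^{-2}/n+D\epsilon^{-3/2})$ rounds on a graph of diameter $D$, which is optimal on paths, rings and square grids.

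## I. Introduction

This paper concerns the decentralized stochastic composite problem

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n u_i(x)+h(x)\quad\text{s.t.}\quad g(x)\le 0,\qquad u_i(x)=\mathbb E[f_i(x,\xi_i)].\tag{P}$$

The functions $h,g:\mathbb R^d\to\mathbb R$ are convex and known to all nodes. The losses $f_i$ may be both non-convex and non-smooth, as in robust phase retrieval, and only node $i$ observes $\xi_i$. The nodes form a connected undirected graph of diameter $D$. In one round, each node draws a sample, computes with it, and exchanges messages with its neighbours. Throughout, $\epsilon$ bounds a *squared* stationarity residual.

For mean-squared smooth losses, decentralized gradient methods with recursive momentum have complexity $\mathcal O(\epsilon^{-3/2})$ [2], [3], matching the lower bound of [4]. SCA methods [5], [6] keep more of the loss than its gradient and are often faster in practice. Idrees, Sharma and Rajawat [1] gave the first non-asymptotic analysis of decentralized stochastic SCA. Their algorithm, D-MSSCA, solves a one-sample subproblem at each node and also attains $\mathcal O(\epsilon^{-3/2})$.

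This leaves two questions. First, gradient methods already have that rate, so it does not show what surrogates contribute. Second, the lower bound of [4] counts gradient queries and does not cover methods that solve subproblems, a point also made in [7]. The limits of decentralized stochastic SCA are therefore unknown.

For non-smooth weakly convex losses, subgradient and surrogate methods both need $\mathcal O(\epsilon^{-2})$ iterations on one node [8]. The decentralized subgradient method of [9] has the same exponent and no speedup in $n$. Deng and Gao [10] obtain a speedup by pooling a whole minibatch into one subproblem, which is not available when samples stay at their nodes. For convex problems, Woodworth *et al.* [11] showed that proximal oracles parallelize better than subgradient oracles under full synchronization, and Scaman *et al.* [12] treat deterministic losses on networks. Topology can matter even with identical data: for smooth objectives with bounded gradient variance, a path can be polynomially slower than a complete graph [13].

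We answer both questions for non-smooth losses. Let $\rho$ measure the accuracy of the surrogates, $\sigma^2$ the variance of their subgradients, and $\Delta$ the initial gap. With identical data, the optimal number of rounds on every connected graph is, up to a squared logarithm in the second term,

$$\frac{\rho\Delta\sigma^2}{n\epsilon^2}+\frac{\rho\Delta\sigma}{\epsilon^{3/2}}.$$

Subgradient methods remain at $\epsilon^{-2}$ for every $n$. Thus surrogates give no worst-case advantage on one node, and a factor of up to about $\epsilon^{-1/2}$ on a network. Table I compares the results. As in [1], a one-sample subproblem counts as one local operation.

**Table I. Rounds needed for (P), showing the dependence on $\epsilon$, $n$ and $D$.**

| Result | Losses | Local operation | Rounds |
|---|---|---|---|
| D-MSSCA [1] | smooth | one-sample subproblem | $\mathcal O(\epsilon^{-3/2})$ on a fixed network |
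| [8], [9] | non-smooth | subgradient (or subproblem [8]) | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| [10] | non-smooth | central $n$-sample subproblem | $\mathcal O(\epsilon^{-2}/n+\epsilon^{-1})$ |
| **This work**, any graph | non-smooth | subgradient | $\Omega(\epsilon^{-2})$ |
| **This work**, identical data, any connected graph | non-smooth | one-sample subproblem | $\tilde\Theta(\epsilon^{-2}/n+\epsilon^{-3/2})$ |
| **This work**, general data, paths, rings, square grids | non-smooth | one-sample subproblem | $\Theta(\epsilon^{-2}/n+D\epsilon^{-3/2})$ |

The upper bound uses several known ideas: the Moreau-envelope analysis of [8], smoothing by averaged proximal maps [11], [14], nested variance reduction [15], [16], attraction to snapshots [17], and acceleration by optimistic averaging [18], [19]. The new step is to keep acceleration when the batch of size about $4^j$ is refreshed only once every $2^j$ steps, simultaneously for all $j$. This is the supply of samples that a path can deliver.

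The lower bounds insert convex chains between the links of a non-convex chain [20], as was done for minimax problems in [21]. They also use the offset maximum of [22], the odd–even splitting of [12], [23], and the rare informative samples of [4]. Sequential lower bounds for related non-smooth classes appear in [24], [25]. Ours apply to randomized parallel algorithms and to subproblem queries.

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $(a)_+=\max\{a,0\}$, and $\mathcal X=\{x:g(x)\le0\}$. Let $H$ be $h$ plus the indicator function of $\mathcal X$, and put $u=\frac1n\sum_i u_i$ and $U=u+H$. A function $F$ is $\rho$-weakly convex if $F+\frac\rho2\|\cdot\|^2$ is convex, and then $\partial F(x)=\partial(F+\frac\rho2\|\cdot\|^2)(x)-\rho x$. The symbol $\omega=(i,\xi_i)$ denotes a uniformly random node together with a sample from that node. Constants hidden in the formal statements are universal.

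Section II presents the method, Section III analyzes it, and Section IV proves the lower bounds.

## II. Proposed Method

### A. Problem

For each $x\in\mathcal X$ and sample $\xi$, node $i$ has a convex surrogate $\hat f_i(\cdot\,;x,\xi)$ of its loss. It can make two kinds of queries about a sample.

- A *first-order query* at $x\in\mathcal X$ returns the value and subdifferential of $f_i(\cdot,\xi)$ at $x$.
- A *surrogate query* with $x\in\mathcal X$, $v\in\mathbb R^d$ and $\tau>0$ returns the minimizer and the minimum of $\hat f_i(y;x,\xi)+H(y)+\frac\tau2\|y-v\|^2$ over $y$.

For the lower bounds, a node may submit $q$ simultaneous queries per round about its two most recent samples, for any fixed $q$. It may then send arbitrary messages to its neighbours. This covers D-MSSCA, with two rounds per iteration. After $T$ rounds a designated node outputs a point of $\mathcal X$. Broadcasting that point takes at most $D$ further rounds.

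Our algorithm uses less than this: at most two surrogate queries on the current sample, and at most three vectors per link, in each round.

We say that the data are *identical* if $f_i$, $\hat f_i$ and the law of $\xi_i$ do not depend on $i$.

### B. Proposed Algorithm

Let $\mu=3\rho$. At an outer iterate $x$, the ideal SCA step is

$$y^\star=\arg\min_y\Psi(y),\qquad \Psi=\mathbb E[\psi_\omega],\qquad \psi_\omega(y)=\hat f_i(y;x,\xi_i)+H(y)+\tfrac\mu2\|y-x\|^2 .$$

No node can compute $y^\star$. For a parameter $\Lambda\ge\mu$, a node can instead compute

$$\phi_\omega(v)=\min_y\Big\{\psi_\omega(y)+\tfrac\Lambda2\|y-v\|^2\Big\}\tag{1}$$

and its minimizer $y_\omega(v)$, using one surrogate query. As a Moreau envelope, $\phi_\omega$ is convex and $\Lambda$-smooth, with $\nabla\phi_\omega(v)=\Lambda(v-y_\omega(v))$. We approximate $y^\star$ by minimizing $\Phi=\mathbb E[\phi_\omega]$.

**Batches.** Fix a root node and a breadth-first spanning tree. To form $\mathrm{Est}_b(v,v')$, the root sends $x,v,v'$ to a ball $\mathcal S$ around itself. Each node of $\mathcal S$ evaluates $\nabla\phi_\omega(v)-\nabla\phi_\omega(v')$ on $\lceil b/|\mathcal S|\rceil$ fresh samples, and the results are averaged along the tree. The estimate $\mathrm{Est}_b(v)$ averages $\nabla\phi_\omega(v)$ in the same way.

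For general data, $\mathcal S$ is the whole network. For identical data, its radius $r$ is chosen to minimize $2r+\lceil b/|\mathcal S|\rceil$.

An accelerated method for $\Phi$ will need $K\approx\sigma/\sqrt\epsilon$ steps and $K^2$ samples. A path takes about $\sqrt b$ rounds to deliver $b$ samples, so equal batches would cost $K^{3/2}$ rounds. We use many small batches and few large ones.

**Epochs.** An epoch has length $K=2^J$ with $J\ge1$. For $0\le j\le J$, let $p_j$ be the probability vector proportional to $(J+1)^{-1}+2^{-j/4}+2^{-(J-j)/4}$. The normalizing constant is below $14$, so

$$14p_j\ge\max\{(J+1)^{-1},\,2^{-j/4},\,2^{-(J-j)/4}\},\qquad p_j/p_i\le2^{|j-i|/4}.\tag{2}$$

Set

$$b_j=\lceil4^j/p_j^2\rceil,\qquad W=\frac K{16},\qquad\eta=\frac{W}{70\Lambda},\qquad A_{ts}=\sum_{j:\ \lfloor s/2^j\rfloor=\lfloor t/2^j\rfloor}p_j .$$

For $1\le t<K$, let $2^{j(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{j(t)}$. Define $j(0)=J$. Given $v_0$, the root obtains $G_0=\mathrm{Est}_{b_J}(v_0)$ and, for $t=1,\dots,K-1$, computes

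$$z_t=x-\eta G_{t-1}-\eta\sum_{s=1}^{t-1}A_{ts}G_s,\tag{3}$$

$$v_t=\frac{z_t+(t-1)v_{t-1}+W\sum_{j\le j(t)}p_jv_{t-2^j}}{t+W\sum_{j\le j(t)}p_j},\tag{4}$$

$$G_t=G_{t^-}+\mathrm{Est}_{b_{j(t)}}(v_t,v_{t^-}).\tag{5}$$

The epoch returns

$$v^+=\frac{(K-1)v_{K-1}+W\sum_{j=0}^Jp_jv_{K-2^j}}{K-1+W}.\tag{6}$$

Update (4) pulls the iterate toward one earlier iterate at each scale, which controls the variance of (5). The weights $A_{ts}$ in (3) discount a block of gradients slightly when that block ends. This controls the effect of using the same estimation error for many consecutive steps.

**Algorithm 1: Multilevel SCA (ML-SCA)**

1. Input $x^0\in\mathcal X$, an integer $S\ge1$ and $\Lambda\ge\mu$. Let $\bar J$ be the least integer with $4^{\bar J}\ge2^{25}\Lambda/\mu$.
2. For $s=0,\dots,S-1$:
   - Set $x=x^s$ and $v=x$.
   - For $J=1,\dots,\bar J$, run the epoch (3)–(6) from $v_0=v$ and replace $v$ by $v^+$.
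   - Let $x^{s+1}$ be the projection of $v$ onto $\mathcal X$.
3. Output $\tilde x$ uniformly at random from $x^0,\dots,x^{S-1}$.

### C. Assumptions

All functions are jointly measurable, and losses and surrogates are integrable at each point.

*1) Assumption on (P).*

**Assumption 1.** $U(x^0)-\inf U\le\Delta$.

*2) Assumptions on the surrogate.* Write $\hat u(y;x)=\mathbb E_\omega[\hat f_i(y;x,\xi_i)]$.

**Assumption 2.** Each $\hat f_i(\cdot\,;x,\xi)$ is finite and convex on $\mathbb R^d$, and $|\hat u(y;x)-u(y)|\le\frac\rho2\|y-x\|^2$ for all $x,y\in\mathcal X$.

**Assumption 3.** For all $x,y\in\mathcal X$ and $\zeta\in\partial\hat u(y;x)$, there are measurable $\zeta_\omega\in\partial\hat f_i(y;x,\xi_i)$ with $\mathbb E\zeta_\omega=\zeta$ and $\mathbb E\|\zeta_\omega-\zeta\|^2\le\sigma^2$.

No smoothness is assumed. Assumption 2 holds for the *exact surrogate* $f_i(y,\xi)+\frac\rho2\|y-x\|^2$ of a $\rho$-weakly convex loss. It also holds for a Lipschitz convex function of a smooth map when the map is linearized. This includes a penalty $\gamma(g_i)_+$ for a private smooth constraint $g_i$. A private convex regularizer can be kept unchanged in the surrogate.

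Assumption 3 holds if the surrogates are Lipschitz with mean squared constant at most $\sigma^2$, up to a differentiable term common to all $\omega$. This follows by interchanging subdifferential and expectation [26]. For general data, $\sigma^2$ includes the variation between nodes, and Theorem 2(b) shows that this dependence is unavoidable.

*3) Assumption on the network.*

**Assumption 4.** The graph is fixed, undirected and connected. Samples are independent across nodes and rounds.

### D. Approximate optimality

Assumption 2 implies that $u$ is continuous and $\rho$-weakly convex on $\mathcal X$. For the latter, apply convexity of $\hat u(\cdot\,;x)$ at $x=\lambda a+(1-\lambda)b$ to get

$$u(x)\le\lambda u(a)+(1-\lambda)u(b)+\tfrac\rho2\lambda(1-\lambda)\|a-b\|^2 .$$

Following [8], define

$$M(x)=\min_y\{U(y)+\rho\|y-x\|^2\},\qquad\mathcal R(x)=2\rho(x-\hat x)\in\partial U(\hat x),$$

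where $\hat x$ is the minimizer. We call $\tilde x$ an *$\epsilon$-KKT point* if $\mathbb E\|\mathcal R(\tilde x)\|^2\le\epsilon$. For smooth $u$, the vector $\mathcal R(x)$ is the KKT residual of [1] at the nearby point $\hat x$.

## III. Convergence Analysis

Fix an outer iterate $x$ and condition on it. Define

$$B(v',v)=\Phi(v')-\Phi(v)-\langle\nabla\Phi(v),v'-v\rangle\ge0 .$$

Lemmas 1 and 2 describe $\Phi$ and the batches. Lemmas 3 and 4 analyze one epoch, Lemma 5 chains the epochs, and Lemma 6 gives the progress of an outer step.

**Lemma 1.** *For every $v$,*

$$\mathbb E\|\nabla\phi_\omega(v)-\nabla\Phi(v)\|^2\le\sigma^2,\tag{7}$$

$$\frac\mu4\|v-y^\star\|^2-\frac{\sigma^2}{2\Lambda}\le\Phi(v)-\Phi(y^\star)\le\frac\Lambda2\|v-y^\star\|^2+\frac{\sigma^2}{2\Lambda}.\tag{8}$$

The proof is in Appendix A. The bias caused by solving one-sample subproblems thus depends only on the variance.

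**Lemma 2.** *The estimates $\mathrm{Est}_b(v)$ and $\mathrm{Est}_b(v,v')$ are unbiased for $\nabla\Phi(v)$ and $\nabla\Phi(v)-\nabla\Phi(v')$. Their variances are at most $\sigma^2/b$ and $2\Lambda B(v',v)/b$. Each takes at most*

1. *$2D+1+b/n$ rounds for general data;*
2. *$4\sqrt b+b/n$ rounds for identical data;*
3. *$\mathcal O(b^{1/3}+b/n)$ rounds for identical data under quadratic growth, meaning that for every $r$ the ball of radius $r$ around the root has at least $\min\{n,r^2/4\}$ nodes.*

*Proof.* Either all nodes contribute equally or the data are identical, so the estimates are unbiased. A convex $\Lambda$-smooth function satisfies

$$\|\nabla\phi_\omega(v')-\nabla\phi_\omega(v)\|^2\le2\Lambda\big[\phi_\omega(v')-\phi_\omega(v)-\langle\nabla\phi_\omega(v),v'-v\rangle\big].\tag{9}$$

The variance bounds follow from (7), (9) and independence.

A ball of radius $r$ delivers the estimate in $2r+\lceil b/|\mathcal S|\rceil$ rounds. By connectivity it has at least $\min\{n,r+1\}$ nodes. Take $r=D$, $r=\lfloor\sqrt b\rfloor$ and $r=\lceil b^{1/3}\rceil$ in the three cases. ∎

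Within an epoch, write

$$\delta(v)=\Phi(v)-\Phi(y^\star),\qquad \mathcal B_j=\sum_{1\le t<K,\ 2^j\mid t}B(v_{t-2^j},v_t),\qquad\mathrm{Reg}=\sum_{t=1}^{K-1}\langle\nabla\Phi(v_t),z_t-y^\star\rangle .$$

**Lemma 3.** *Every epoch satisfies*

$$(K-1+W)\,\delta(v^+)\le W\delta(v_0)+\mathrm{Reg}-W\sum_{j=0}^Jp_j\mathcal B_j .$$

The proof, in Appendix B, telescopes separately at each scale. The next lemma is the central estimate. It shows that the negative term above pays for the stale estimation errors at all scales at once.

**Lemma 4.** *Conditionally on $v_0$,*

$$\mathbb E[\mathrm{Reg}]\le\frac{14\|x-y^\star\|^2}\eta+21\eta\sigma^2+W\sum_{j=0}^Jp_j\,\mathbb E[\mathcal B_j].$$

The proof is in Appendix C.

**Lemma 5.** *The next outer iterate $x^+$ satisfies*

$$\mathbb E\|x^+-y^\star\|^2\le\frac1{128}\|x-y^\star\|^2+\frac{4\sigma^2}{\mu\Lambda}.$$

*Proof.* Let $\delta_J$ be the expected value of $\delta$ after epoch $J$, and let $\delta_0=\delta(x)$. Combine Lemmas 3 and 4, using $K-1\ge K/2$, $W=K/16$ and $\eta=K/(1120\Lambda)$. This gives

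$$\delta_J\le\tfrac18(\delta_{J-1})_++2^{15}4^{-J}\Lambda\|x-y^\star\|^2+\frac{\sigma^2}{16\Lambda}.$$

Starting from the upper bound in (8), induction yields

$$\delta_J\le2^{16}4^{-J}\Lambda\|x-y^\star\|^2+\frac{\sigma^2}{2\Lambda}.$$

Apply the lower bound in (8) at $J=\bar J$ and use $4^{\bar J}\ge2^{25}\Lambda/\mu$. Projection onto $\mathcal X$ does not increase the distance to $y^\star$. ∎

**Lemma 6.** *Each outer step satisfies*

$$\mathbb E[M(x^+)]\le M(x)-\frac{\|\mathcal R(x)\|^2}{16\rho}+\frac{7\sigma^2}\Lambda .$$

The proof is in Appendix D. We can now state the convergence guarantee.

**Theorem 1.** *Under Assumptions 1–4, ML-SCA satisfies*

$$\mathbb E\|\mathcal R(\tilde x)\|^2\le\frac{16\rho\Delta}S+\frac{112\rho\sigma^2}\Lambda .$$

*Proof.* Sum Lemma 6 over the outer steps, and use $M(x^0)\le U(x^0)$ and $M\ge\inf U$. ∎

**Corollary 1.** *Let $\epsilon\le\min\{\rho\Delta,\sigma^2\}$, $S=\lceil32\rho\Delta/\epsilon\rceil$ and $\Lambda=224\rho\sigma^2/\epsilon$. Then ML-SCA returns an $\epsilon$-KKT point in*

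$$T=\mathcal O\!\left(\frac{\rho\Delta\sigma^2}{n\epsilon^2}+\Gamma\,\frac{\rho\Delta\sigma}{\epsilon^{3/2}}\right)$$

*rounds, where*

- *$\Gamma=D+1$ for general data;*
- *$\Gamma=\log^2(2\sigma^2/\epsilon)$ for identical data on any connected graph;*
- *$\Gamma=1$ for identical data under quadratic growth.*

*Proof.* The accuracy follows from Theorem 1. An epoch of length $K=2^J$ uses at most $2^{J-j}$ batches of size $b_j\le2\cdot4^j/p_j^2$. The three lower bounds on $p_j$ in (2) give

$$\sum_j2^{J-j}b_j=\mathcal O\Big(K^2\sum_j2^{-(J-j)/2}\Big)=\mathcal O(K^2),$$

$$\sum_j2^{J-j}\sqrt{b_j}=\mathcal O\big(K(J+1)^2\big),\qquad\sum_j2^{J-j}b_j^{1/3}=\mathcal O\Big(K\sum_j2^{-j/6}\Big)=\mathcal O(K).$$

Also $\sum_j2^{J-j}\le2K$, and $2^{\bar J}=\mathcal O(\sigma/\sqrt\epsilon)$. By Lemma 2, an epoch therefore takes $\mathcal O(K^2/n+\Gamma K)$ rounds. Sum over $J\le\bar J$ and multiply by $S$. ∎

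*Remark.* Complete graphs, stars, square grids, and complete binary trees rooted at the top all have quadratic growth. On any connected graph with identical data, the speedup is linear until $n$ reaches about $\sigma/(\sqrt\epsilon\log^2(2\sigma^2/\epsilon))$.

## IV. Lower Bounds

A single construction gives all the lower bounds. Fix $m\ge1$ and an even $k\ge2$, and put $Q=m(k+2)$ and $\theta=1/(8(k+2))$.

Take orthonormal vectors $a_{s,l}\in\mathbb R^d$ for stages $1\le s\le m$ and positions $0\le l\le k+1$. List them lexicographically as $a_1,\dots,a_Q$, and call the place of a vector in this list its *index*. Define the coordinates

$$c_{s,l}(x)=\beta_l\langle a_{s,l},x\rangle+l\theta,\qquad\beta_0=\beta_{k+1}=1,\quad\beta_1=\dots=\beta_k=\sqrt k,$$

together with the constants $c_{s,-1}=-1$, $c_{s,k+2}=1$ and $c_{0,k+1}=1$.

Fix smooth, nonnegative, nondecreasing functions $\chi_1,\chi_2$ that are constant on $(-\infty,-2]$ and on $[1,\infty)$. Require $\chi_1=0$ on $(-\infty,\frac14]$, $\chi_1=1$ on $[\frac12,\infty)$, and $\chi_2'\ge1$ on $[-1,\frac12]$. Let

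$$F_0=-\sum_{s=1}^m\chi_1(c_{s-1,k+1})\,\chi_2(c_{s,0}).$$

The terms involve disjoint sets of directions. Hence, for a universal $C_0\ge1$, the function $F_0$ and all its partial sums are $C_0$-smooth, are $C_0\sqrt m$-Lipschitz, and take values in $[-C_0m,0]$.

The following penalties require the coordinates in each stage to be nondecreasing. With *links* $\ell_{s,l}=(c_{s,l}-c_{s,l+1})_+$ for $-1\le l\le k+1$, define

$$\pi_s=\max_{-1\le l<l'\le k+2}(c_{s,l}-c_{s,l'})_+,\qquad P_*=\Big(\sum_s\pi_s^2\Big)^{1/2},\qquad P_{\rm o}=\Big(\sum_s\Big(\sum_{l\text{ odd}}\ell_{s,l}\Big)^2\Big)^{1/2}.$$

Define $P_{\rm e}$ like $P_{\rm o}$, using even $l$. All three penalties are convex. The function $P_*$ is $\sqrt{2k}$-Lipschitz. Each coordinate occurs in one link of each parity, so $P_{\rm o}$ and $P_{\rm e}$ are $\sqrt2k$-Lipschitz. Moreover $P_{\rm o}+P_{\rm e}\ge P_*$, and the two sides have the same zero set, which contains the origin.

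Take $u=F_0+P$, where $P$ is either $P_*$ or $P_{\rm o}+P_{\rm e}$. Let $h=0$ and $x^0=0$, and let $\mathcal X$ be the ball about the origin of radius

$$R=20(C_0\sqrt m+3k+1)\sqrt Q .$$

The initial gap is at most $C_0m$. We use exact surrogates with $\rho=C_0$.

**Lemma 7.** *If $x\in\mathcal X$ and $|\langle a_Q,x\rangle|\le\theta$, then $\|\mathcal R(x)\|>1/2$.*

The proof is in Appendix E. An algorithm must therefore discover the last direction.

A sampled loss will have one of four types, where $\gamma>0$ is a weight:

| Type | null | odd | even | star |
|---|---|---|---|---|
| Loss | $F_0$ | $F_0+\gamma P_{\rm o}$ | $F_0+\gamma P_{\rm e}$ | $F_0+P_*$ |

For the first three types, join two consecutive indices if a term of $F_0$, or a link present in the loss, involves both. The resulting *clusters* are intervals of at most four indices. Let $\mathrm{next}(N)$ be the last index of the cluster containing $N$. For the star type, let $\mathrm{next}(N)=\min\{N+1,Q\}$.

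Give each node a counter, initially $1$. In each round, first replace its value $N$ by the largest $\mathrm{next}(N)$ over the node's available samples. Then replace it by the largest counter among the node and its neighbours. The counters depend only on the graph and the sample types.

**Lemma 8.** *Let $a_1,\dots,a_Q$ be a uniformly random orthonormal system, with*

$$d\ge Q+8kR^2\theta^{-2}\log\big(8Q(nqT+1)\big).$$

*Suppose that star samples receive only first-order queries. Condition on sample types for which all counters are below $Q$ after $T$ rounds. Then the output of any randomized algorithm satisfies $|\langle a_Q,\tilde x\rangle|\le\theta$ with probability at least $3/4$.*

The proof is in Appendix F.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $\epsilon\le c\min\{\rho\Delta,\sigma^2\}$, and fix a connected graph and any $q$. Suppose that a randomized algorithm returns an $\epsilon$-KKT point in $T$ rounds on every instance of the stated class, in every dimension. Each class is restricted to instances satisfying Assumptions 1–4 with exact surrogates.*

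*(a) For identical data,*

$$T\ge c\left(\frac{\rho\Delta\sigma^2}{n\epsilon^2}+\frac{\rho\Delta\sigma}{\epsilon^{3/2}}\right).$$

*(b) Suppose that the graph has two sets, each of at least $n/4$ nodes, at distance $D_0\ge1$. For general data, even with deterministic losses,*

$$T\ge cD_0\,\frac{\rho\Delta\sigma}{\epsilon^{3/2}}.$$

*(c) Suppose that the algorithm makes only first-order queries. Even for identical, deterministic, $\sigma$-Lipschitz losses,*

$$T\ge c\,\frac{\sigma^2\min\{\rho\Delta,\sigma^2\}}{\epsilon^2}.$$

*Proof.* Put $\alpha=\sqrt{8\epsilon}$. Replace each loss $f$ by

$$x\mapsto\frac{C_0\alpha^2}\rho\, f\Big(\frac{\rho x}{C_0\alpha}\Big),$$

and rescale $\mathcal X$ accordingly. The losses become $\rho$-weakly convex. Subgradients and $\mathcal R$ are multiplied by $\alpha$. With $m=\lfloor\rho\Delta/(8C_0^2\epsilon)\rfloor$, the initial gap is at most $\Delta$.

Suppose that all counters stay below $Q$ with probability at least $3/4$. By Lemmas 7 and 8, $\|\mathcal R(\tilde x)\|>\alpha/2$ with probability at least $1/2$. Hence $\mathbb E\|\mathcal R(\tilde x)\|^2>\epsilon$ for some fixed choice of directions, and the algorithm fails. It remains to bound the counters.

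*(a)* Let a sample be odd or even with probability $p/2$ each and weight $\gamma=2/p$, and null otherwise. Then $P=P_{\rm o}+P_{\rm e}$. Any subgradient of $P$ splits into subgradients of $P_{\rm o}$ and $P_{\rm e}$. This splitting verifies Assumption 3 with variance at most

$$\alpha^2\cdot p\cdot(2/p)^2\cdot2k^2=64\epsilon k^2/p .$$

First take $p=1$ and the largest even $k$ with $64\epsilon k^2\le\sigma^2$. The largest counter grows by at most three per round. Thus $T\ge(Q-1)/3=\Omega(\rho\Delta\sigma\epsilon^{-3/2})$.

Next take $k=2$ and $p=256\epsilon/\sigma^2$. The index $1$ forms a null cluster, and every odd or even cluster is a union of null clusters. Every counter is therefore the last index of a null cluster, so null samples never advance it.

Let $Z$ be the number of non-null samples. Each is available for two rounds, so the counters are at most $1+6Z$. Since $\mathbb EZ=pnT$, Markov's inequality shows that the algorithm fails if $T\le(Q-1)/(24pn)$. Thus $T=\Omega(\rho\Delta\sigma^2/(n\epsilon^2))$.

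*(b)* Call the two sets $\mathcal V_{\rm o}$ and $\mathcal V_{\rm e}$. Give their nodes the odd and even losses, with weights $n/|\mathcal V_{\rm o}|$ and $n/|\mathcal V_{\rm e}|$. Give all other nodes the null loss. The variance is at most $16\alpha^2k^2$, so take the largest even $k$ with $128\epsilon k^2\le\sigma^2$.

Trace a counter value back through the strict increases that produced it. Each increase is by at most three. Consecutive increases use different types, because $\mathrm{next}$ is idempotent for each type. They therefore occur at least $D_0$ rounds apart. All counters are at most $4+3T/D_0$, which forces $T\ge D_0(Q-4)/3$.

*(c)* Replace $\Delta$ by $\min\{\Delta,\sigma^2/(4\rho)\}$ in the choice of $m$. Give every node the star loss, with the largest even $k\le\sigma^2/(64\epsilon)$. Its Lipschitz constant is at most $\alpha(C_0\sqrt m+\sqrt{2k})\le\sigma$. The counters grow by at most one per round, so $T\ge Q-1$. ∎

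**Corollary 2.** *Consider identical $\rho$-weakly convex losses whose Lipschitz constants have mean square at most $\sigma^2$. Let $\rho\Delta\le\sigma^2$, and let $\epsilon/(\rho\Delta)$ be below a universal constant. On every connected graph, the optimal number of rounds is*

$$\Theta\Big(\frac{\rho\Delta\sigma^2}{\epsilon^2}\Big)\ \text{ with first-order queries},\qquad\tilde\Theta\Big(\frac{\rho\Delta\sigma^2}{n\epsilon^2}+\frac{\rho\Delta\sigma}{\epsilon^{3/2}}\Big)\ \text{ with exact surrogate queries}.$$

*Proof.* On one node, the proximal stochastic subgradient method reaches $\mathbb E\|\mathcal R\|^2\le\epsilon$ in $\mathcal O(\rho\Delta\sigma^2/\epsilon^2)$ steps [8]. Theorem 2(c) matches this bound.

The second upper bound is Corollary 1. The instances in Theorem 2(a) have mean squared Lipschitz constant at most $2\rho\Delta+2\sigma^2$. Constructing them with $\Delta/4$ and $\sigma/2$ places them in the present class. ∎

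*Remark.* On paths, rings and square grids one can take $D_0=\Omega(D)$. Corollary 1 is then optimal for general data up to a constant. It is also optimal up to a constant for identical data under quadratic growth.

## V. Conclusion and Future Work

For non-smooth weakly convex problems, additional nodes cannot speed up subgradient methods in the dimension-free worst case. One-sample surrogates give a linear speedup, down to an optimal floor of order $\epsilon^{-3/2}$ rounds. With identical data, every connected graph attains this complexity up to a squared logarithm. With heterogeneous data, the floor is multiplied by the diameter on paths, rings and grids.

The results are theoretical, and the constants have not been optimized. Three questions remain open: whether a logarithmic loss is necessary on a path, whether the root and spanning tree can be replaced by gossip, and how the complexity changes when nodes may revisit arbitrarily old samples.

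## References

[1] B. M. Idrees, S. D. Sharma, and K. Rajawat, "Analysis of decentralized stochastic successive convex approximation for composite non-convex problems," arXiv:2405.07100, 2024.

[2] R. Xin, U. Khan, and S. Kar, "A hybrid variance-reduced method for decentralized stochastic non-convex optimization," *ICML*, 2021.

[3] G. Mancino-Ball, S. Miao, Y. Xu, and J. Chen, "Proximal stochastic recursive momentum methods for nonconvex composite decentralized optimization," *AAAI*, 2023.

[4] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[5] G. Scutari, F. Facchinei, P. Song, D. P. Palomar, and J.-S. Pang, "Decomposition by partial linearization: Parallel optimization of multi-agent systems," *IEEE Trans. Signal Process.*, 2014.

[6] P. Di Lorenzo and G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE Trans. Signal Inf. Process. Netw.*, 2016.

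[7] "Implicit variance reduction via algorithmic stability: Minibatch-prox for nonconvex stochastic optimization," arXiv:2612.46078.

[8] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, 2019.

[9] S. Chen, A. Garcia, and S. Shahrampour, "On distributed nonconvex optimization: Projected subgradient method for weakly convex problems in networks," *IEEE Trans. Autom. Control*, 2022.

[10] Q. Deng and W. Gao, "Minibatch and momentum model-based methods for stochastic weakly convex optimization," *NeurIPS*, 2021.

[11] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," *NeurIPS*, 2018.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," *NeurIPS*, 2018.

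[13] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

[14] Y. Yu, "Better approximation and faster algorithm using the proximal average," *NeurIPS*, 2013.

[15] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *NeurIPS*, 2018.

[16] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry," *ICML*, 2021.

[17] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *STOC*, 2017.

[18] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," *ICML*, 2019.

[19] P. Joulani, A. Raj, A. György, and C. Szepesvári, "A simpler approach to accelerated optimization: Iterative averaging meets optimism," *ICML*, 2020.

[20] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

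[21] H. Li, Y. Tian, J. Zhang, and A. Jadbabaie, "Complexity lower bounds for nonconvex-strongly-concave min-max optimization," *NeurIPS*, 2021.

[22] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

[23] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[24] G. Kornowski, "The complexity of finding stationary points in nonsmooth nonconvex optimization," arXiv:2609.17780, 2026.

[25] Q. Wu, Z. Gu, and J. Yang, "Lower bounds for nonconvex-concave minimax optimization," arXiv:2609.14233, 2026.

[26] R. T. Rockafellar and R. J.-B. Wets, "On the interchange of subdifferentiation and conditional expectation for convex functionals," *Stochastics*, 1982.

## Appendix A: Proof of Lemma 1

Let $\Psi_\Lambda(v)=\min_y\{\Psi(y)+\frac\Lambda2\|y-v\|^2\}$, with minimizer $\bar y$. By the sum rule there is $\zeta\in\partial\hat u(\bar y;x)$ with

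$$0\in\zeta+\partial H(\bar y)+\mu(\bar y-x)+\Lambda(\bar y-v).$$

Take $\zeta_\omega$ from Assumption 3. Then $\zeta_\omega-\zeta$ is a subgradient at $\bar y$ of the $\Lambda$-strongly convex objective in (1). Consequently,

$$\|y_\omega(v)-\bar y\|\le\frac{\|\zeta_\omega-\zeta\|}\Lambda,\qquad0\le\psi_\omega(\bar y)+\frac\Lambda2\|\bar y-v\|^2-\phi_\omega(v)\le\frac{\|\zeta_\omega-\zeta\|^2}{2\Lambda}.$$

These bounds show that $\phi_\omega(v)$ is integrable and $\nabla\phi_\omega(v)$ is square integrable. Smoothness and dominated convergence then give $\nabla\Phi=\mathbb E\nabla\phi_\omega$.

The first bound gives $\mathbb E\|\nabla\phi_\omega(v)-\Lambda(v-\bar y)\|^2\le\sigma^2$, which implies (7). The second gives

$$\Psi_\Lambda-\frac{\sigma^2}{2\Lambda}\le\Phi\le\Psi_\Lambda .$$

Finally, $\Psi_\Lambda(y^\star)=\Psi(y^\star)$. Strong convexity of $\Psi$, the inequality $\Lambda\ge\mu$, and the trial point $y=y^\star$ yield

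$$\frac\mu4\|v-y^\star\|^2\le\frac{\mu\Lambda}{2(\mu+\Lambda)}\|v-y^\star\|^2\le\Psi_\Lambda(v)-\Psi_\Lambda(y^\star)\le\frac\Lambda2\|v-y^\star\|^2 .$$

Combining the last two displays proves (8). ∎

## Appendix B: Proof of Lemma 3

Write $\nabla_t=\nabla\Phi(v_t)$. Convexity and the definition of $B$ give

$$\delta(v_t)\le\langle\nabla_t,v_t-y^\star\rangle,\qquad\delta(v_t)-\delta(v_s)=\langle\nabla_t,v_t-v_s\rangle-B(v_s,v_t).$$

To the first relation, add the second with weight $t-1$ for $s=t-1$, and with weight $Wp_j$ for $s=t-2^j$ and each $j\le j(t)$. By (4), the inner products sum to $\langle\nabla_t,z_t-y^\star\rangle$. Dropping the term $-(t-1)B(v_{t-1},v_t)$ leaves

$$t\delta(v_t)-(t-1)\delta(v_{t-1})+W\sum_{j\le j(t)}p_j\big[\delta(v_t)-\delta(v_{t-2^j})+B(v_{t-2^j},v_t)\big]\le\langle\nabla_t,z_t-y^\star\rangle .$$

Sum over $1\le t<K$. For each $j$, the differences telescope along the multiples of $2^j$, so

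$$(K-1)\delta(v_{K-1})+W\sum_jp_j\delta(v_{K-2^j})\le W\delta(v_0)+\mathrm{Reg}-W\sum_jp_j\mathcal B_j .$$

Jensen's inequality and (6) finish the proof. ∎

## Appendix C: Proof of Lemma 4

Let $e_r$ be the error of the batch drawn at step $r$, for $0\le r<K$. It has mean zero given all earlier batches. All variables below are square integrable, by induction from Lemma 2.

Let $I_r=\{r,\dots,r+2^{j(r)}-1\}$. Passing from $t$ to $t^-$ clears the lowest nonzero binary digit, so (5) gives

$$E_t:=G_t-\nabla\Phi(v_t)=\sum_{r:\ t\in I_r}e_r .$$

Let $\mathcal D_j$ be the partition of $\{0,\dots,K-1\}$ into consecutive blocks of length $2^j$. Then $I_r\in\mathcal D_{j(r)}$. Put $G(I)=\sum_{t\in I,\,t\ge1}G_t$ and

$$X_j^2=\frac{4^j}{p_j}\sum_{r:\,j(r)=j}\|e_r\|^2,\qquad Y_j^2=p_j\sum_{I\in\mathcal D_j}\|G(I)\|^2,$$

with $X^2=\sum_jX_j^2$ and $Y^2=\sum_jY_j^2$. Unless stated otherwise, sums over $t$ run from $1$ to $K-1$.

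*Step 1: the estimated gradients.* Expanding each $\|G(I)\|^2$ gives

$$\sum_t\sum_{1\le s<t}A_{ts}\langle G_t,G_s\rangle=\frac12Y^2-\frac12\sum_t\|G_t\|^2 .$$

Substituting (3), we obtain

$$\sum_t\langle G_t,z_t-y^\star\rangle=\langle G(I_0),x-y^\star\rangle-\frac\eta2Y^2+\frac\eta2\sum_t\big(\|G_t-G_{t-1}\|^2-\|G_{t-1}\|^2\big).$$

Since $p_J\ge1/14$, the first term on the right is at most $\frac\eta4Y_J^2+14\|x-y^\star\|^2/\eta$. Hence

$$\sum_t\langle G_t,z_t-y^\star\rangle\le\frac{14\|x-y^\star\|^2}\eta-\frac\eta4Y^2+\frac\eta2\sum_t\big(\|G_t-G_{t-1}\|^2-\|G_{t-1}\|^2\big).\tag{10}$$

*Step 2: the errors.* The error $e_r$ is uncorrelated with $x-y^\star$ and with $G_s$ for $s<r$. Therefore

$$-\mathbb E\sum_t\langle E_t,z_t-y^\star\rangle=\eta\,\mathbb E\sum_t\langle E_t,G_{t-1}\rangle+\eta\,\mathbb E\sum_r\langle e_r,Z_r\rangle,\qquad Z_r=\sum_{\substack{s,t\in I_r\\1\le s<t}}A_{ts}G_s .$$

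Group the pairs $(s,t)$ in $Z_r$ by the smallest dyadic block containing both. Then $s$ lies in its left half $I\in\mathcal D_i$ for some $i<j(r)$, and $t$ ranges over the $2^i$ elements of its right half. On this group, $A_{ts}$ equals the constant $\sum_{j>i}p_j\le1$. Thus

$$\|Z_r\|\le\sum_{i<j(r)}2^i\sum_{I\in\mathcal D_i,\ I\subset I_r}\|G(I)\| .$$

For fixed $j$, the intervals $I_r$ with $j(r)=j$ are disjoint, and each contains $2^{j-i}$ blocks of $\mathcal D_i$. The Cauchy–Schwarz inequality and (2) give

$$\sum_r\|e_r\|\|Z_r\|\le\sum_{i<j}2^{-(j-i)/2}\sqrt{p_j/p_i}\;X_jY_i\le\sum_{i<j}2^{-3(j-i)/8}X_jY_i\le4XY .$$

The last step applies Cauchy–Schwarz for each value of $j-i$ and uses $\sum_{l\ge1}2^{-3l/8}<4$. Since $4XY\le16X^2+Y^2/4$,

$$-\mathbb E\sum_t\langle E_t,z_t-y^\star\rangle\le\frac\eta2\,\mathbb E\sum_t\big(\|E_t\|^2+\|G_{t-1}\|^2\big)+16\eta\,\mathbb EX^2+\frac\eta4\mathbb EY^2 .\tag{11}$$

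*Step 3: the variances.* Add (11) to the expectation of (10). The terms in $Y^2$ and $\|G_{t-1}\|^2$ cancel. Inequality (9), applied to $\Phi$, gives

$$\|G_t-G_{t-1}\|^2\le4\Lambda B(v_{t-1},v_t)+4\|E_t\|^2+4\|E_{t-1}\|^2 .$$

Distinct $e_r$ are uncorrelated, so

$$\sum_{t=0}^{K-1}\mathbb E\|E_t\|^2=\sum_r2^{j(r)}\,\mathbb E\|e_r\|^2\le\mathbb EX^2 .$$

It follows that

$$\mathbb E[\mathrm{Reg}]\le\frac{14\|x-y^\star\|^2}\eta+2\eta\Lambda\,\mathbb E\mathcal B_0+21\eta\,\mathbb EX^2 .$$

Lemma 2 and $b_j\ge4^j/p_j^2$ give $\mathbb EX^2\le\sigma^2+2\Lambda\sum_jp_j\mathbb E\mathcal B_j$. Since $2\le28p_0$, the total coefficient of $p_j\mathbb E\mathcal B_j$ is at most $(42+28)\eta\Lambda=W$. ∎

## Appendix D: Proof of Lemma 6

Let $r=\|x-\hat x\|$. The function $\Psi$ is $3\rho$-strongly convex with minimizer $y^\star$. Comparing $\Psi(\hat x)$ with $\Psi(y^\star)$ and using Assumption 2 gives

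$$U(\hat x)+2\rho r^2\ge U(y^\star)+\rho\|y^\star-x\|^2+\tfrac{3\rho}2\|y^\star-\hat x\|^2 .$$

The objective defining $\hat x$ is $\rho$-strongly convex, so

$$U(y^\star)+\rho\|y^\star-x\|^2\ge U(\hat x)+\rho r^2+\tfrac\rho2\|y^\star-\hat x\|^2 .$$

Together these give $\|y^\star-\hat x\|^2\le r^2/2$, and hence $\|x-y^\star\|^2\le3r^2$. By Young's inequality and Lemma 5,

$$\mathbb E\|x^+-\hat x\|^2\le\frac54\cdot\frac{r^2}2+5\Big(\frac{3r^2}{128}+\frac{4\sigma^2}{3\rho\Lambda}\Big)\le\frac34r^2+\frac{7\sigma^2}{\rho\Lambda}.$$

Finally,

$$M(x^+)\le U(\hat x)+\rho\|x^+-\hat x\|^2=M(x)+\rho\big(\|x^+-\hat x\|^2-r^2\big).$$

Take expectations and use $\|\mathcal R(x)\|^2=4\rho^2r^2$. ∎

## Appendix E: Proof of Lemma 7

Let $y\in\mathcal X$ satisfy $c_{m,k+1}(y)<1/2$. We first find a nonzero direction $e$ such that the directional derivative of $u$ obeys

$$u'(y;e)\le-\|e\|/\sqrt3 .\tag{12}$$

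The function $F_0$ is nonincreasing in every coordinate, and its partial derivative vanishes in any coordinate that exceeds $1$.

*Case 1: $P_*(y)>0$.* Choose $e$ in the span of $a_1,\dots,a_Q$ so that

$$c_{s,l}(y+e)=\min\Big\{1,\max_{-1\le l'\le l}c_{s,l'}(y)\Big\},\qquad0\le l\le k+1 .$$

These coordinates are nondecreasing in $l$ and lie in $[-1,1]$. Thus $P(y+e)=0$ and $e\ne0$.

Each coordinate of stage $s$ moves by at most $\pi_s$. Since $\sum_l\beta_l^{-2}=3$, we have $\|e\|\le\sqrt3P_*(y)$. Convexity gives $P'(y;e)\le-P(y)\le-\|e\|/\sqrt3$. A coordinate decreases only if it exceeds $1$, so $\langle\nabla F_0(y),e\rangle\le0$. This proves (12).

*Case 2: $P_*(y)=0$.* Let $s$ be the first stage with $c_{s,k+1}(y)<1/2$. All coordinates $c_{s,0},\dots,c_{s,k+1}$ lie in $[-1,1/2)$, and $\chi_1(c_{s-1,k+1}(y))=1$.

The direction $e=\sum_la_{s,l}/\beta_l$ has norm $\sqrt3$ and raises these coordinates at unit rate. The penalty stays zero for small steps, and $\langle\nabla F_0(y),e\rangle\le-\chi_2'(c_{s,0}(y))\le-1$. This again proves (12).

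In both cases, $\langle a_r,e\rangle>0$ implies $\langle a_r,y\rangle<1$, and $\langle a_r,e\rangle<0$ implies $\langle a_r,y\rangle>0$. Therefore

$$\langle y,e\rangle\le\sum_r|\langle a_r,e\rangle|\le\sqrt Q\,\|e\| .$$

Every element of $\partial U(y)$ has the form $\zeta+\nu y$, where $\zeta\in\partial u(y)$, $\nu\ge0$, and $\nu=0$ unless $\|y\|=R$. Suppose such an element has norm at most $1/2$. Since $u$ is $(C_0\sqrt m+3k)$-Lipschitz, the choice of $R$ gives $\nu\sqrt Q\le1/20$. Then

$$\langle\zeta+\nu y,e\rangle\le\Big(-\frac1{\sqrt3}+\frac1{20}\Big)\|e\|<-\frac{\|e\|}2,$$

a contradiction. Hence every element of $\partial U(y)$ has norm greater than $1/2$.

Now let $|\langle a_Q,x\rangle|\le\theta$, so that $c_{m,k+1}(x)\le1/8$. If $\|\mathcal R(x)\|\le1/2$, then $\|\hat x-x\|\le1/4$, and so $c_{m,k+1}(\hat x)\le3/8$. This contradicts $\mathcal R(x)\in\partial U(\hat x)$. ∎

## Appendix F: Proof of Lemma 8

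Condition also on the random seed of the algorithm. The *truncation* of a loss at $N'$ deletes every term of $F_0$, every link, and every pair in the maxima $\pi_s$ that involves an index greater than $N'$. It is $C_0$-weakly convex and depends only on $a_1,\dots,a_{N'}$.

Consider a simulated run in which a query from a node with counter $N$ is answered using the truncation at $N'=\mathrm{next}(N)$. By induction, the entire state of a node with counter $N$ is a function of $a_1,\dots,a_N$.

Associate a *test point* and a *level* with each query and with the output:

- for a first-order query, the query point and $N$;
- for a surrogate query, the returned minimizer and $N'$;
- for the output, the output point and the final counter of its node.

Each test point $y$ lies in $\mathcal X$ and is determined by the directions up to its level. Given those directions, each later $a_r$ is uniform on the unit sphere of a subspace of dimension at least $d-Q$. The spherical cap bound gives

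$$\Pr\Big(|\langle a_r,y\rangle|\ge\frac\theta{2\sqrt k}\Big)\le2\exp\Big(-\frac{(d-Q)\theta^2}{8kR^2}\Big).$$

There are at most $Q(nqT+1)$ such events, so with probability at least $3/4$ none occurs. Assume this from now on.

In a neighbourhood of a test point, every coordinate beyond its level satisfies $|c_{s,l}-l\theta|<\theta/2$. Call these coordinates *small*. Small coordinates lie in $(-1,1/4)$ and are strictly increasing within a stage. We claim that the queried loss and its truncation agree on this neighbourhood.

For a null, odd or even loss, $N'$ ends a cluster, so deleted terms involve only small coordinates and constants. The deleted links vanish. The deleted terms of $F_0$ also vanish, because their factor $\chi_1$ is zero. The first term of $F_0$ is never deleted.

For a star loss, the query is first-order, so all indices beyond $N$ are small. A deleted term of $F_0$ involves two consecutive indices, both beyond $N$, and again vanishes. Consider a deleted difference $c_{s,l}-c_{s,l'}$ in $\pi_s$. If $c_{s,l}$ is small or $l=-1$, the difference is negative. Otherwise $c_{s,l}$ has index at most $N$, and $c_{s,l'}$ has index greater than $N+1$. The coordinate of index $N+1$ then lies between them in the same stage and is less than $c_{s,l'}$. A retained difference therefore dominates the deleted one. This proves the claim.

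First-order answers are consequently the same for the true and truncated losses. For a surrogate query, the simulated answer is a local minimizer of the true strongly convex subproblem. It is therefore the unique minimizer, and the optimal values agree.

By induction over the rounds, the true run equals the simulated run. The output has level below $Q$, so $|\langle a_Q,\tilde x\rangle|<\theta/(2\sqrt k)\le\theta$. ∎
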